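\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[Tail estimation with calibrated experts]{Exact Minimax Bounds for Tail Estimation Using Censored Data and Calibrated Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the extreme value index $\xi=1/\alpha$ of Pareto-type claims under independent Pareto-type censoring, when every open claim comes with an expert report. The expert is assumed to be calibrated, that is, right on average given the report and the paid amount. Under a von Mises-type condition we find the asymptotic minimax variance, for thresholds that grow like a power of the sample size and cause negligible bias. If $p$ is the limiting proportion of closed claims in the tail, the censored Hill estimator has variance $\xi^2/p$. With claim-specific tail indices, the combined estimator of Bladt, Albrecher and Beirlant has worst-case variance $\xi^2$, which is optimal among estimators that discard the claims below the threshold. The unrestricted optimum is $p\xi^2$, and it is attained by a correction with mean zero and no tuning parameter. With $d$ logarithmic moments per claim the optimum is $p^{2d-1}\xi^2$. For ultimates and $\alpha>1$ it is explicit apart from one boundary case, and it has a phase transition: below a critical value of $\alpha$ between $1$ and $2$, no estimator improves on the censored Hill estimator in the worst case.
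\end{abstract}
\maketitle

\textbf{Keywords:} calibration, extreme value statistics, minimax lower bounds, survival analysis.

\section{Introduction}

A liability insurer has to judge the tail of its claim size distribution long before the largest claims are settled. For an open claim, the amount paid so far is only a lower bound, but the file usually also contains an assessment of what remains to be paid. Such assessments are costly to produce, and one would like to know how much precision they can add to a statistical analysis.

Without them, the standard tool is the Hill estimator adapted to censoring, see \cite{BGDF,EFG}. Normalized by the number of exceedances, its asymptotic variance is $\xi^2/p$, where $\xi=1/\alpha$ is the extreme value index and $p$ is the proportion of closed claims in the tail. Bladt, Albrecher and Beirlant \cite{BAB} attach an expert tail index $\beta_i$ to each open claim and derive a combined estimator from a penalized likelihood. Their limit theory covers a common value $\beta_i=\beta$. For a clairvoyant expert, $\beta=\alpha$, and their recommended penalty $\lambda=1$, the variance drops to $p\xi^2$. Expert information has since been built into parametric likelihoods \cite{AB} and into the Kaplan--Meier estimator \cite{BF}. These works analyse particular estimators. Lower bounds for tail index estimation from complete data go back to \cite{HW,Drees}, and we are not aware of a published counterpart with expert reports.

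Clairvoyance cannot be the assumption behind such a bound, since an expert who is known to report $\alpha$ makes the data superfluous. We assume instead what is expected of an actuarial best estimate: among claims with the same paid amount and the same report, the report is right on average. We call such an expert \emph{calibrated}. The expert may know everything or nothing about the individual claim, and the statistician is not told which.

For claim-specific tail indices we obtain a complete answer, for thresholds of power order with negligible bias. The estimator of \cite{BAB} with $\lambda=1$ has worst-case variance $\xi^2$, and nothing better is possible from the exceedances alone. The reports on claims \emph{below} the threshold reduce this to $p\xi^2$, although no parametric model is imposed there. Thus the variance found in \cite{BAB} under clairvoyance can be guaranteed for every calibrated expert. A matching lower bound shows that no smaller value can be guaranteed.

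We then ask what other reports would achieve. Each further logarithmic moment multiplies the minimax variance by exactly $p^2$. For ultimates, that is, expected final amounts, the answer depends on the heaviness of the tail. They give an explicit gain above a critical value of $\alpha$ in $(1,2)$, and no worst-case gain below it. None of these reports improves the minimax rate over Hall-type classes, even if the expert is exactly right on $99\%$ of the open claims.

Several ingredients have a history. Adding centred terms at the censoring times is the augmentation principle of \cite{RR}, and a different variance reduction for the Hill estimator, based on related variables, is given in \cite{AE}. Our Laguerre computations are in the spirit of the martingale transform of \cite{Khm}. For infinite variance we use in reverse the splitting of a mean into a body and a Pareto tail, cf.\ \cite{Peng}. The lower bounds use the linear tilt known from moment restriction models \cite{Cham}. Here the tilt has to be realized by a calibrated report, whose law is a mean-preserving contraction of the true one \cite{Black}.

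Section \ref{sec:der} introduces the model and the corrected estimator, and gives its finite-sample properties. Section \ref{sec:evt} contains the minimax theorems. Section \ref{sec:mtpl} relates them to the insurance data of \cite{BAB}, and Section \ref{sec:con} concludes. The proofs are in the appendices.

\section{Derivation and properties}\label{sec:der}

Let the claim size $X_i\ge1$ and the censoring variable $L_i\ge 1$ be independent and absolutely continuous. We observe $Z_i=\min\{X_i,L_i\}$ and $e_i=1\{X_i\le L_i\}$. Put
\[
T_i=\log X_i,\qquad z_i=\log Z_i,\qquad Y_i=T_i-z_i,
\]
so that $Y_i$ is the outstanding part of the claim on the logarithmic scale. The expert is asked for $\varphi(Y_i)$, where $\varphi$ is a given function with $\varphi(0)=0$, and answers $V_i$. The triples $(X_i,L_i,V_i)$, $i=1,\dots,n$, are i.i.d., and the expert is \emph{calibrated} if
\begin{equation}\label{cal}
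\E[\varphi(Y_i)\mid Z_i,e_i,V_i]=V_i .
\end{equation}
In particular $V_i=0$ for closed claims. Condition \eqref{cal} holds whenever $V_i$ is the conditional mean of $\varphi(Y_i)$ given some information that includes $(Z_i,e_i)$. We study two types of reports:
\begin{itemize}
\item[$(\mathrm M_d)$] $\varphi(y)=(y,y^2,\dots,y^d)^\top$, for a fixed $d\ge1$;
\item[$(\mathrm P_q)$] $\varphi(y)=\int_0^y e^{qx}\dd x$, for a fixed $q\ge0$.
\end{itemize}
Type $(\mathrm P_1)$ amounts to reporting the ultimate $U_i=Z_i(1+V_i)$. Types $(\mathrm M_1)$ and $(\mathrm P_0)$ coincide, and they give the setting of \cite{BAB} with $V_i=(1-e_i)/\beta_i$. Indeed, $\beta_i$ then maximizes the expected Pareto log-likelihood of $X_i/Z_i$, given the report and the paid amount.

Consider type $(\mathrm M_1)$. Let $z^{(1)}>\dots>z^{(n)}$ be the order statistics, with concomitants $e^{(j)},V^{(j)},T^{(j)}$, and put $z^{(n+1)}=0$. The estimator of \cite{BAB} with $\lambda=1$ is
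\[
\hat\xi^P_k=\frac1k\sum_{i=1}^k\big(z^{(i)}-z^{(k+1)}+V^{(i)}\big).
\]
It satisfies the recursion
\[
\hat\xi^P_{j-1}=\hat\xi^P_j-\big(z^{(j)}-z^{(j+1)}\big)+\frac{\hat\xi^P_{j-1}-V^{(j)}}{j}.
\]
The last term is the jump of the estimator as the threshold passes the $j$-th largest observation. If that claim is open, then $\hat\xi^P_{j-1}$ and $V^{(j)}$ estimate the same mean excess, and the jump is pure noise. Deleting these jumps gives
\begin{equation}\label{star}
\hat\xi^*_k=\hat\xi^P_k+\sum_{j=k+1}^n\frac{1-e^{(j)}}{j}\Big(V^{(j)}-\hat\xi^P_{j-1}\Big).
\end{equation}
Throughout, $\alpha>0$ and $\alpha_2>0$ are the tail parameters of $X$ and $L$, and
\[
\alpha_c=\alpha+\alpha_2,\qquad p=\alpha/\alpha_c,\qquad \xi=1/\alpha .
\]

\begin{theorem}\label{thm:finite}
Let the expert be calibrated of type $(\mathrm M_1)$, and let $1\le k<n$. If $\E T<\infty$, then $\E\hat\xi^*_k=\E\hat\xi^P_k$. If $X$ and $L$ are exactly Pareto on $[1,\infty)$, both estimators are unbiased for $\xi$, and
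\[
\frac{p\xi^2}{k}\le\Var\hat\xi^P_k\le\frac{\xi^2}{k},\qquad
\Var\hat\xi^*_k\le\frac{p\xi^2}{k}+\frac{(1-p)\xi^2}{n}.
\]
Both upper bounds are attained for $V_i=Y_i$, and the lower bound for $\beta_i=\alpha$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:A}.
\end{proof}

Up to a term of order $1/n$, the worst case of $\hat\xi^*_k$ is thus the best case of $\hat\xi^P_k$. The use of small claims adds no bias, whatever their distribution.

\begin{remark}\label{rem:sens}
The correction makes the estimator more dependent on calibration. In the exact Pareto model, adding a constant $c$ to the reports on all open claims shifts the mean of $\hat\xi_k^P$ by $c(1-p)$, and that of $\hat\xi_k^*$ by $c(1-p)(1+p\sum_{j=k+1}^n1/j)$.
\end{remark}

\section{Extreme Value Theory}\label{sec:evt}

Fix $\alpha,\alpha_2,\nu,C_0>0$ and a sequence $0\le\eta_n\to0$. We use deterministic thresholds
\[
u=u_n=n^{1/(\alpha_c+2\nu)+o(1)},\qquad s=\log u,\qquad k_0=nu^{-\alpha_c}=u^{2\nu+o(1)}.
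\]
As $\nu$ varies, $k_0$ runs through all powers of $n$ with exponent in $(0,1)$. Let $h$ and $h_2$ be the hazard rates of $\log X$ and $\log L$. Denote by $\mathcal P_n$ the set of laws $P$ of $(X,L,V)$, with $X,L$ independent and $V$ calibrated, such that for some $\alpha_P$ with $|\alpha_P-\alpha|\le(\log n)^{-2}$,
\begin{align}
|h(t)-\alpha_P|+|h_2(t)-\alpha_2|&\le C_0(1+t)^{-2},&& t\ge0,\label{env}\\
|h(t)-\alpha_P|&\le\eta_nk_0^{-1/2},&& t>s.\label{nobias}
\end{align}
Condition \eqref{env} is of von Mises type, and \eqref{nobias} makes the bias above the threshold negligible. Both hold, for suitable $C_0$ and $\eta_n$, under the differentiated Hall conditions $|h(t)-\alpha|\le Ce^{-\nu_1t}$ and $|h_2(t)-\alpha_2|\le Ce^{-\nu_2t}$, provided that $\sqrt{k_0}\,u^{-\nu_1}\to0$.

Let $K$ be the number of $Z_i$ above $u$, and put $k_P=\E_PK$ and $\xi_P=1/\alpha_P$. The \emph{minimax variance} is
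\[
\mathcal V=\inf_{(\hat\xi_n)}\ \lim_{c\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n}\E_P\min\big\{c,\;k_P(\hat\xi_n-\xi_P)^2\big\},
\]
where the infimum is over all estimators based on $(Z_i,e_i,V_i)_{i\le n}$. We write $\hat\xi^P_u=K^{-1}\sum_{i\le K}(z^{(i)}-s+V^{(i)})$, and $\hat\xi^*_u$ for $\hat\xi^P_u$ plus the sum in \eqref{star} with $k=K$.

\begin{theorem}\label{thm:M}
For reports of type $(\mathrm M_d)$,
\[
\mathcal V=p^{2d-1}\xi^2 .
\]
For $d=1$ this value is attained by $\hat\xi^*_u$. If the estimators may depend only on the observations with $Z_i>u$, the minimax variance is $\xi^2$ for every $d$, and it is attained by $\hat\xi^P_u$.
\end{theorem}

\begin{theorem}\label{thm:P}
For reports of type $(\mathrm P_q)$ with $0\le q<\alpha$,
\[
\mathcal V=
\begin{cases}
\dfrac{\xi^2}{p}\left(\dfrac{\alpha-q}{\alpha_2+\max\{\alpha-q,\,q\}}\right)^{2}, & \text{if }\ \alpha_2(\alpha-q)>\nu(2q-\alpha),\\[3ex]
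\dfrac{\xi^2}{p}, & \text{if }\ \alpha_2(\alpha-q)<\nu(2q-\alpha).
\end{cases}
\]
In the second case the censored Hill estimator, which ignores the expert, is minimax.
\end{theorem}
\begin{proof}[Proof of Theorems \ref{thm:M} and \ref{thm:P}]
See Appendix \ref{app:B} for the upper bounds and Appendix \ref{app:C} for the lower bounds.
\end{proof}

The optimal estimators are explicit and need only the data and $u$. The lower bounds already hold when $L$ is exactly Pareto with known parameter and $X$ is exactly Pareto above $u$.

\begin{remark}
For ultimates, $q=1$, the transition occurs at
\[
\alpha^*=\frac{\alpha_2+2\nu}{\alpha_2+\nu}\in(1,2).
\]
For $\alpha^*<\alpha\le2$ our minimax estimator uses the expert only through the total $\sum_iU_i$. It subtracts the Kaplan--Meier estimate of $\E\min\{X,u\}$ from the average ultimate, and reads a tail index off the remainder. Below $\alpha^*$ the total is too noisy for this, and the theorem shows that the individual ultimates cannot make up for it.
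\end{remark}

The gains above are constant factors. The next result shows that this remains so for experts who are almost always exactly right.

\begin{corollary}\label{cor}
Consider type $(\mathrm M_d)$, or type $(\mathrm P_q)$ with $q<\alpha$, and fix $\varepsilon_0>0$. Let $\mathcal Q_n$ consist of the laws for which $L$ is Pareto with parameter $\alpha_2$ and independent of $X$, $|h(t)-\alpha_P|\le C_0e^{-\nu t}$ for some $|\alpha_P-\alpha|\le(\log n)^{-2}$, and the expert is calibrated with $\Prob(V=\varphi(Y)\mid Z,e)\ge1-\varepsilon_0$. There is $c>0$ such that all estimators satisfy
\[
\liminf_{n\to\infty}\sup_{P\in\mathcal Q_n}\Prob_P\big(|\hat\xi_n-\xi_P|>c\,n^{-\nu/(\alpha_c+2\nu)}\big)\ge\frac14 .
\]
\end{corollary}
\begin{proof}
See Appendix \ref{app:C}.
\end{proof}

This is the rate of the censored Hill estimator. For $\varepsilon_0=0$, in contrast, the sample is complete and the faster rate $n^{-\nu/(\alpha+2\nu)}$ is available, cf.\ \cite{HW}.

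\section{Implications for MTPL Insurance}\label{sec:mtpl}

In the motor third-party liability (MTPL) portfolio of \cite{BAB}, about $40\%$ of the $837$ claims are closed. The combined estimate of $\xi$ is about $0.65$, while the ultimates alone suggest $0.48$. Such a gap does not by itself contradict calibration. In the exact Pareto model with $\alpha>1$, the ultimates $U_i=Z_i\alpha/(\alpha-1)$ for open claims are calibrated, yet their extreme value index is only $p\xi$.

Take $p=0.4$ and $\xi=0.65$ for illustration. Relative to the censored Hill estimator, the worst-case variance is $0.4$ for $\hat\xi^P_u$ and $0.16$ for $\hat\xi^*_u$. It falls to $0.064$ if the expert also reports a logarithmic variance. For ultimates the ratio is $(7/43)^2\approx0.027$ if the number of exceedances is a power of $n$ below $n^{7/12}$, and $1$ if it is a larger power. These figures are limits. Since $837^{7/12}\approx 51$ lies within the range of $k$ used in \cite{BAB}, the portfolio is close to the transition, and we make no claim about the gain from its ultimates.

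\section{Conclusion}\label{sec:con}

We have determined how much calibrated reports can be guaranteed to add to censored data. For claim-specific tail indices, the censored Hill estimator, the combined estimator and the minimax estimator have worst-case variances $\xi^2/p$, $\xi^2$ and $p\xi^2$. This gives the choice $\lambda=1$ an optimality property, and shows that the remaining information lies below the threshold. The form of the report matters: a calibrated logarithmic mean always helps, whereas a calibrated ultimate may not.

The boundary case of Theorem \ref{thm:P} is left open, as are exact constants when the bias is not negligible. In view of Remark \ref{rem:sens}, it would also be useful to treat approximately calibrated experts.

\appendix

\section{Proof of Theorem \ref{thm:finite}}\label{app:A}

Write $\langle\,\cdot\,\rangle$ for the conditional expectation given the data $(Z_i,e_i,V_i)_{i\le n}$. By \eqref{cal} and independence between claims, $\langle\varphi(Y_i)\rangle=V_i$. The span $\Phi$ of $1$ and the components of $\varphi$ is translation invariant. Hence for $f\in\Phi$, $f(T_i)$ is an affine function of $\varphi(Y_i)$ with coefficients depending on $z_i$, and $\langle f(T_i)\rangle$ is obtained by substituting $V_i$. By Jensen's inequality, $\langle\,\cdot\,\rangle$ does not increase second moments. It therefore suffices to study statistics of the true claim sizes, whose law does not involve the expert.

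Let $s$ be deterministic or equal to $z^{(k+1)}$, and let $K=\#\{i:z_i>s\}$. For a function $\psi(T,z,s)$ and a deterministic family $(f_t)_{t\ge0}$ in $\Phi$, put
\begin{gather*}
\Xi_\psi=\frac1K\sum_{i\le K}\Big(\psi(T^{(i)},z^{(i)},s)-\E[\psi\mid z>s]\Big),\qquad
\Gamma_f=\sum_{j>K\vee1}\frac{D_j}{j},\\
D_j=(1-e^{(j)})\Big(f_{z^{(j)}}(T^{(j)})-\frac1{j-1}\sum_{i<j}f_{z^{(j)}}(T^{(i)})\Big).
\end{gather*}
Here $\Xi_\psi=0$ if $K=0$, and moments given $z>s$ are computed with $s$ held fixed. Let
\[
\sigma^2_f(t)=\Var(f_t(T)\mid T>t),\qquad \gamma_{\psi,f}(t)=\Cov(\psi,f_t(T)\mid z>s).
\]

\begin{lemma}\label{lem:cov}
Whenever the moments involved exist, $\E\Gamma_f=0$ and
\begin{align*}
\E\Gamma_f^2&=\E\sum_{j>K\vee1}\frac{1-e^{(j)}}{j(j-1)}\,\sigma_f^2(z^{(j)}),\\
\E\,\Xi_\psi\Gamma_f&=-\E\Big[1\{K\ge1\}\sum_{j>K\vee 1}\frac{1-e^{(j)}}{j(j-1)}\,\gamma_{\psi,f}(z^{(j)})\Big].
\end{align*}
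\end{lemma}
\begin{proof}
Let $\mathcal F_j$ be generated by the labels and the values $(T,z)$ of the claims of rank greater than $j$, and by the label and $(z^{(j)},e^{(j)})$ of the claim of rank $j$. The event $\{j>K\}$ belongs to $\mathcal F_j$. Given $\mathcal F_j$, on $\{e^{(j)}=0\}$, the $T$-values of the $j$ claims of rank at most $j$, listed by label, are i.i.d.\ with the law of $T$ given $T>z^{(j)}$. This uses the independence of $X$ and $L$. Hence
\[
\E[D_j^2\mid\mathcal F_j]=(1-e^{(j)})\,\sigma_f^2(z^{(j)})\,\frac j{j-1}.
\]
By exchangeability, $D_j$ has mean zero given $\mathcal F_j$ and the unordered set of these $j$ values. Every $D_l1\{l>K\}$ with $l>j$ is a function of this information. So the terms of $\Gamma_f$ are centred and orthogonal, which gives the first two claims.

Now condition on $K$, $s$ and the claims of rank greater than $K$. The other $K$ claims are i.i.d.\ given $z>s$, and for $j>K$,
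\[
D_j=\text{constant}-\frac{1-e^{(j)}}{j-1}\sum_{i\le K}f_{z^{(j)}}(T^{(i)}).
\]
The last identity follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Take $s=z^{(k+1)}$, $\psi=T-s$ and $f_t(T)=T$. Then $\hat\xi^*_k-\hat\xi^P_k=\langle\Gamma_f\rangle$, which is centred. In the Pareto model, $\hat\xi_k^P-\xi=\langle\Xi_\psi\rangle$, $\E\Xi_\psi^2=\xi^2/k$ and $\sigma_f^2=\gamma_{\psi,f}=\xi^2$. Moreover, the $e^{(j)}$ are i.i.d.\ Bernoulli$(p)$ and independent of the $z^{(j)}$. Therefore
\[
\E(\Xi_\psi+\Gamma_f)^2=\frac{\xi^2}k-(1-p)\xi^2\sum_{j=k+1}^n\frac1{j(j-1)}=\frac{p\xi^2}k+\frac{(1-p)\xi^2}n .
\]
Jensen's inequality gives the upper bounds, with equality if $V_i=Y_i$. Finally, the conditional mean of $\hat\xi^P_k$ given $(Z_i,e_i)_{i\le n}$ is the same estimator with $\beta_i=\alpha$. Its variance is $(\alpha_c^{-2}+p(1-p)\xi^2)/k=p\xi^2/k$.
\end{proof}

\section{Proof of the upper bounds}\label{app:B}

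We argue along an arbitrary sequence $P\in\mathcal P_n$ and write $k=k_P$. Estimators are set to zero where they are undefined. The loss is bounded and Lipschitz, so it suffices to write $\sqrt k(\hat\xi-\xi_P)$ as $o_P(1)$ plus a term whose second moment is at most the claimed value plus $o(1)$.

Let $S(t)=\Prob(T>t)$ and $\bar H(t)=\Prob(z>t)$. By \eqref{env}, $S(t)\asymp e^{-\alpha t}$ and $\bar H(t)\asymp e^{-\alpha_ct}$ for $t=O(\log n)$, so that $k\asymp k_0$. Also $S(t+y)/S(t)\le e^{C_0-\alpha_Py}$ for all $t,y\ge0$. As $t,n\to\infty$, the excesses of $T$ and $\log L$ over $t$ converge in law to independent exponentials with rates $\alpha$ and $\alpha_2$. The last bound gives boundedness and convergence of the moments used below. By \eqref{nobias}, the excess of $T$ over any $t\ge s$ lies stochastically between exponentials with rates $\alpha_P\pm o(k^{-1/2})$.

For any function $w$, locally bounded on $[0,\infty)$,
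\[
\E\sum_{j>K\vee1}\frac{1-e^{(j)}}{j(j-1)}w(z^{(j)})=\int_0^sn\bar H(t)h_2(t)w(t)\,\E\frac{1\{N_t\ge1\}}{N_t(N_t+1)}\dd t,
\]
where $N_t$ is binomial with parameters $n-1$ and $\bar H(t)$. Since $n\bar H(t)\ge k\to\infty$, Chernoff's bound shows that the last expectation is $(1+o(1))(n\bar H(t))^{-2}$, uniformly in $t\le s$. Lemma \ref{lem:cov} and dominated convergence now yield
\begin{equation}\label{lim}
\begin{aligned}
k\,\E\Gamma_f^2&\to\alpha_2\int_0^\infty e^{-\alpha_cy}\lim_n\sigma_f^2(s-y)\dd y,\\
k\,\E\,\Xi_\psi\Gamma_f&\to-\alpha_2\int_0^\infty e^{-\alpha_cy}\lim_n\gamma_{\psi,f}(s-y)\dd y,
\end{aligned}
\end{equation}
provided that these limits exist and both functions are $O(e^{cy})$ on $[0,s]$ for some $c<\alpha_c$. The event $K=0$ has probability at most $e^{-k}$ and is negligible. Also $k\,\E\,\Xi_\psi\Xi_{\psi'}=(1+o(1))\Cov(\psi,\psi'\mid z>s)$.

Let $\hat\alpha=\sum_{i\le K}e^{(i)}/\sum_{i\le K}(z^{(i)}-s)$ be the censored Hill estimator. The variable $\psi_0=e-\int_s^zh$, with $e=1\{T=z\}$, is centred given $z>s$, and its variance is $\Prob(e=1\mid z>s)\to p$. By \eqref{nobias},
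\begin{equation}\label{hill}
\hat\alpha-\alpha_P=\alpha_c\,\Xi_{\psi_0}+o_P(k^{-1/2}).
\end{equation}
Hence $1/\hat\alpha$ attains $\xi^2/p$, which is the upper bound in the second case of Theorem \ref{thm:P}. The proportion $\hat p$ of closed claims above $u$ is consistent for $p$.

\subsection*{Type $(\mathrm M_d)$}
Let $\mathcal E$ be standard exponential. The Laguerre polynomials $\ell_j(x)=\sum_{l=0}^j\binom jl(-x)^l/l!$ are orthonormal for its law and satisfy $\ell_j'=-\sum_{i<j}\ell_i$. For a polynomial $Q$ of degree at most $d$ with $\E Q(\mathcal E)=0$, put
\[
c_j(y)=\E[Q(\mathcal E)\ell_j(\mathcal E+y)],\qquad \pi=\sum_{j=1}^dc_j,\qquad G=\sum_{j=1}^dc_j^2 .
\]
Then $c_0=0$, $c_j'=-\sum_{i<j}c_i$ and $G(0)=\E Q(\mathcal E)^2$. It follows that $G-G'=\pi^2$, and integration by parts gives
\begin{equation}\label{lag}
G(0)-\Big(\frac1p-1\Big)\int_0^\infty e^{-y/p}G(y)\dd y=\int_0^\infty e^{-y/p}\pi(y)^2\dd y .
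\end{equation}
The polynomial $\pi$ has degree at most $d-1$, and its coefficient of $y^{d-1}$ is $(-1)^d\E[\mathcal EQ(\mathcal E)]/(d-1)!$. By \eqref{lag} with $p=1$, the linear map $Q\mapsto\pi$ is injective, hence a bijection between spaces of dimension $d$. Choose $Q$ such that
\[
\pi(y)=-p^{d-1}\ell_{d-1}(y/p).
\]
Then $\E[\mathcal EQ(\mathcal E)]=1$, and \eqref{lag} equals $p^{2d-1}$.

Write $Q(x)=\sum_{l=1}^d(w_l/l)(x^l/l!-1)$, so that $\sum_lw_l=\E[\mathcal EQ(\mathcal E)]=1$. Define
\begin{gather*}
\hat\xi=\sum_{l=1}^dw_l\Big(\frac1{K\,l!}\sum_{i\le K}\big\langle(T^{(i)}-s)^l\big\rangle\Big)^{1/l}+\langle\Gamma_f\rangle,\\
f_t(T)=\xi\sum_{j=1}^dc_j\big(\alpha(s-t)\big)\,\ell_j\big(\alpha(T-t)\big).
\end{gather*}
Given $K\ge1$, the $l$-th average has mean $\xi_P^l+o(k^{-1/2})$ and variance $O(1/K)$. The delta method gives
\[
\hat\xi-\xi_P=\langle\Xi_\psi+\Gamma_f\rangle+o_P(k^{-1/2}),\qquad \psi=\xi Q(\alpha(T-s)).
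\]
Here $\Var(\psi\mid z>s)\to\xi^2G(0)$. Both $\sigma^2_f(s-y)$ and $\gamma_{\psi,f}(s-y)$ are polynomially bounded and tend to $\xi^2G(\alpha y)$. By \eqref{lim} and \eqref{lag},
\[
k\,\E(\Xi_\psi+\Gamma_f)^2\to\xi^2\Big(G(0)-\alpha_2\int_0^\infty e^{-\alpha_cy}G(\alpha y)\dd y\Big)=p^{2d-1}\xi^2 .
\]

It remains to replace $(\alpha,p)$ by $(\hat\alpha,\hat p)$. The $w_l$ are continuous in $p$ and always sum to one. The function $f_t$ is a combination of finitely many terms $(s-t)^i(T-t)^l$, with coefficients continuous in $(\alpha,p)$, and by \eqref{lim} each term contributes $O_P(k^{-1/2})$. So the replacement changes $\hat\xi$ by $o_P(k^{-1/2})$. For $d=1$ we have $Q(x)=x-1$ and $\hat\xi=\hat\xi^*_u$. Omitting $\Gamma_f$ in this case gives the bound $\xi^2$ for $\hat\xi^P_u$.

\subsection*{Type $(\mathrm P_q)$ with $q<\alpha/2$}
From now on let
\[
a=\alpha-q,\qquad b=\alpha_2+\max\{a,q\},\qquad m(t)=\E[\varphi(T-t)\mid T>t].
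\]
Uniformly in $t\ge s$ we have $m(t)=m_P+o(k^{-1/2})$, where $m_P=1/(\alpha_P-q)$. We estimate $m_P$ and use $\xi_P=m_P/(1+qm_P)$. By \eqref{hill}, $\hat m_1=1/(\hat\alpha-q)$ has a leading term of variance $\alpha\alpha_c/a^4$, after multiplication by $k$. So we have to reach $\alpha\alpha_c/(a^2b^2)$.

Put $v=\Var\varphi(\mathcal E/\alpha)=\alpha/(a^2(\alpha-2q))$. Let $\hat m_2$ be the average of the $V_i$ over the open claims above $u$. Then
\[
\hat m_2-m_P=\langle\Xi_{\psi_2}\rangle+o_P(k^{-1/2}),\qquad \psi_2=\frac{(1-e)(\varphi(Y)-m(z))}{1-p}.
\]
The variable $\psi_2$ is uncorrelated with $\psi_0$, and its variance tends to $v/(1-p)$.

With $J=\alpha_2/(\alpha_c-2q)$, $\psi_3=\varphi(T-s)$ and $f_t(T)=J^{-1}e^{q(s-t)}\varphi(T-t)$, let
\[
\hat m_3=\frac1K\sum_{i\le K}\big\langle\varphi(T^{(i)}-s)\big\rangle+\langle\Gamma_f\rangle=m(s)+\langle\Xi_{\psi_3}+\Gamma_f\rangle .
\]
Since $\varphi(T-t)=\varphi(s-t)+e^{q(s-t)}\varphi(T-s)$, we have
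\[
\gamma_{\psi,f}(s-y)=J^{-1}e^{2qy}\Cov(\psi,\psi_3\mid z>s),\qquad \sigma_f^2(s-y)\to J^{-2}e^{2qy}v .
\]
By \eqref{lim}, $k\E\Gamma_f^2\to v/J$ and $k\E\,\Xi_\psi(\Xi_{\psi_3}+\Gamma_f)\to0$ for $\psi\in\{\psi_0,\psi_2,\psi_3\}$. Thus $k\E(\Xi_{\psi_3}+\Gamma_f)^2\to v/J-v=\alpha/(a^2\alpha_2)$.

Before $\langle\,\cdot\,\rangle$ is applied, the three leading terms are therefore asymptotically uncorrelated. Their inverse variances are $a^2/(\alpha\alpha_c)$ times
\[
a^2,\qquad \alpha_2(\alpha-2q),\qquad \alpha_2\alpha_c ,
\]
and these three numbers add up to $(a+\alpha_2)^2=b^2$. By Jensen's inequality, the average of $\hat m_1,\hat m_2,\hat m_3$ with weights proportional to them attains the bound.

\subsection*{Type $(\mathrm P_q)$ with $q\ge\alpha/2$ and $\alpha_2a>\nu(2q-\alpha)$}
Let $\hat S$ be the Kaplan--Meier estimator of $S$, and put
\[
\bar A=\frac1n\sum_{i=1}^n\langle\varphi(T_i)\rangle,\qquad
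\hat m_4=\frac{\bar A-\int_0^se^{qt}\hat S(t)\dd t}{e^{qs}\hat S(s)} .
\]
With $R(t)=\int_t^\infty e^{qy}S(y)\dd y=e^{qt}S(t)m(t)$ and $W=\hat S/S-1$, integration by parts gives
\begin{equation}\label{km}
e^{qs}\hat S(s)\big(\hat m_4-m(s)\big)=\bar A-m(0)-\int_0^sR\dd W .
\end{equation}
By Jensen's inequality and truncation at $\tau=(\log n)/\alpha$,
\[
\E|\bar A-m(0)|\le2\E[\varphi(T);T>\tau]+\Big(\frac{\E[\varphi(T)^2;T\le\tau]}n\Big)^{1/2}=O\big(n^{-a/\alpha}\sqrt{\log n}\big).
\]
After multiplication by $\sqrt k/(e^{qs}S(s))=u^{\nu+a+o(1)}$, this is at most $u^{(\nu(2q-\alpha)-\alpha_2a)/\alpha+o(1)}$, which tends to zero.

Let $n_t=\#\{i:z_i\ge t\}$ and $M(t)=\sum_ie_i1\{z_i\le t\}-\int_0^tn_yh(y)\dd y$. This is a martingale with predictable variation $\int_0^tn_yh(y)\dd y$. On $\{K\ge1\}$, Duhamel's equation \cite[Sec.~IV.3]{ABGK} reads
\[
\dd W(t)=-\frac{1+W(t-)}{n_t}\dd M(t),\qquad t\le s.
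\]
Doob's inequality for the martingale $n_{t+}/(n\bar H(t))$ gives $n_t/(n\bar H(t))\to1$ in probability, uniformly on $[0,s]$. Stop $W$ when this ratio falls below $1/2$ or $|W|$ exceeds $1$. The stopped process has predictable variation $O(1/k)$, so $\sup_{t\le s}|W(t)|=o_P(1)$. By Lenglart's inequality we may then replace $(1+W(t-))/n_t$ by $1/(n\bar H(t))$, and \eqref{km} becomes
\[
\hat m_4-m_P=\int_0^s\frac{R(t)\dd M(t)}{e^{qs}S(s)\,n\bar H(t)}+o_P(k^{-1/2}).
\]
Indeed, $k$ times the variance of this integral tends to
\[
\frac{\alpha}{a^2}\int_0^\infty e^{(2a-\alpha_c)y}\dd y=\frac{\alpha}{a^2(\alpha_c-2a)}<\infty.
\]
The leading term of $\hat m_1$ is a multiple of $M(\infty)-M(s)$, which is uncorrelated with the integral. The two inverse variances are $a^2/(\alpha\alpha_c)$ times $a^2$ and $\alpha_c(\alpha_c-2a)$. These numbers add up to $(\alpha_c-a)^2=b^2$, so the corresponding weighted average attains the bound.

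In both cases the weights and $J$ multiply terms of order $O_P(k^{-1/2})$, so they can be estimated through $(\hat\alpha,\hat p)$. The applicable case can also be read from the data, with probability tending to one: estimate $\nu$ by $(\log K)/(2s)$, and decide for $q<\alpha/2$ if $\hat\alpha>2q+1/\log n$. \qed

\section{Proof of the lower bounds}\label{app:C}

Let $L$ be exactly Pareto. For fixed $\theta\in\mathbb R$ put $\delta=\theta k_0^{-1/2}$, and write $x=t-s$. For a hazard rate $h_\theta$ of $T$, let $m_\theta(t)=\E_\theta[\varphi(T-t)\mid T>t]$. Let $m_0$ and $\Sigma$ be the mean and covariance matrix of $\varphi(\mathcal E/\alpha)$, with $\Sigma^{-1}=0$ if the variance is infinite.

\begin{lemma}\label{lem:low}
Let $\rho(x)=\min\{1,e^{cx}\}$ with $c>\alpha_c/2$. Suppose that $h_\theta$ is constant on $(s,\infty)$ and that, uniformly in $t\ge0$,
\[
h_\theta(t)-\alpha=\delta g(x)+O(\delta^2\rho(x)),\qquad m_\theta(t)-m_0=\delta\dot m(x)+O(\delta^2\rho(x)).
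\]
Here $g$ and $\dot m$ are fixed functions of order $O(\rho)$, with $g=1$ on $(0,\infty)$. Then $\mathcal V\ge\xi^4/I$, where
\[
I=\int_{-\infty}^\infty\Big(\frac{g^2}\alpha+\alpha_2\,\dot m^\top\Sigma^{-1}\dot m\Big)e^{-\alpha_cx}\dd x .
\]
\end{lemma}
\begin{proof}
Since $\delta$ is polynomially small in $n$, the conditions on $h_\theta$ in the definition of $\mathcal P_n$ hold for large $n$.

\emph{Step 1: a calibrated expert.} Let $\omega(y)=\alpha e^{-\alpha y}$, $\phi=\varphi-m_0$ and $0<\varepsilon<1/4$. For $B>1$ put
\[
\kappa_B=(1-2\varepsilon)1_{[0,B]}+r_B^\top\phi\,1_{[0,1]},\qquad \Sigma_B=\int\kappa_B\,\phi\phi^\top\omega ,
\]
where the vector $r_B$ is determined by $\int\kappa_B\phi\,\omega=0$. The matrix $\int_0^1\phi\phi^\top\omega$ is invertible and $\int_0^B\phi\,\omega\to0$, so $r_B\to0$ as $B\to\infty$. Fix $B$ so large that $1-3\varepsilon\le\kappa_B\le1-\varepsilon$ on $[0,B]$.

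Let $\Delta(t)=m_\theta(t)-m_0$. Given an open claim with $z=t$, the density of $Y$ is $\omega_{\theta,t}(y)=h_\theta(t+y)\exp(-\int_t^{t+y}h_\theta)$. If $Y=y$, the expert reveals $V=\varphi(y)$ with probability
\begin{equation}\label{reveal}
\kappa_B(y)\,\frac{\omega(y)}{\omega_{\theta,t}(y)}\,\big(1+\Delta(t)^\top\Sigma_B^{-1}\phi(y)\big),
\end{equation}
and otherwise reports the default value $V=m_0$. The last two factors tend to one uniformly in $t\ge0$ and $y\le B$, so \eqref{reveal} lies in $[0,1]$ for large $n$.

The revealed values of $Y$ have the sub-density $\kappa_B\omega(1+\Delta^\top\Sigma_B^{-1}\phi)$. Its mass is $\int\kappa_B\omega$, whatever $\theta$. It integrates $\phi$ to $\Delta(t)$, which is the whole conditional mean of $\phi(Y)$. Hence $\varphi(Y)$ has mean $m_0$ on the claims that are not revealed, and the expert is calibrated. This defines $P_\theta\in\mathcal P_n$. Given an open claim with $z=t$, the law of $V$ under $P_\theta$ has density $1+\Delta(t)^\top\Sigma_B^{-1}(V-m_0)$ with respect to its law under $P_0$. Under $P_0$ it has mean $m_0$ and covariance $\Sigma_B$.

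\emph{Step 2: local asymptotic normality.} The log-likelihood ratio of the data is $\sum_i\big(\log(1+\zeta_i)-\int_0^{z_i}(h_\theta-\alpha)\big)$, where
\[
\zeta_i=e_i\frac{h_\theta(z_i)-\alpha}\alpha+(1-e_i)\Delta(z_i)^\top\Sigma_B^{-1}(V_i-m_0).
\]
Under $P_0$ the variables $\chi_i=\zeta_i-\int_0^{z_i}(h_\theta-\alpha)$ are i.i.d.\ and centred, and the martingale isometry gives
\begin{equation}\label{iso}
n\E\chi_i^2=n\E\zeta_i^2=n\int_0^\infty\Big(\frac{(h_\theta-\alpha)^2}\alpha+\alpha_2\Delta^\top\Sigma_B^{-1}\Delta\Big)e^{-\alpha_ct}\dd t .
\end{equation}
As $n\delta^2e^{-\alpha_ct}=\theta^2e^{-\alpha_cx}$, this tends to $\theta^2I_B$, where $I_B$ is $I$ with $\Sigma_B$ in place of $\Sigma$. The $\zeta_i$ are uniformly $o(1)$, so $\sum_i\zeta_i^2\to\theta^2I_B$ in probability. Further, $|\chi_i|\le o(1)+C|\delta|(z_i-s)_+$, which gives Lindeberg's condition. By the same isometry, $\sum_i\chi_i$ differs by $o(1)$ in $L^2$ from $\theta$ times its value $\Upsilon_n$ at $\theta=1$. The log-likelihood ratio is therefore
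\[
\theta\,\Upsilon_n-\tfrac12\theta^2I_B+o_{P_0}(1),\qquad \Upsilon_n\stackrel d\to\mathcal N(0,I_B).
\]

\emph{Step 3: the bound.} We have $k_{P_\theta}/k_0\to1$ and $\sqrt{k_0}(\xi_{P_\theta}-\xi)\to-\xi^2\theta$. We apply the local asymptotic minimax theorem \cite[Thm.~3.11.5]{VW}. For a continuous, symmetric, bowl-shaped loss, it states that the lower limit of the maximal risk of any estimator is at least the expected loss of a $\mathcal N(0,\xi^4/I_B)$ variable. Thus $\mathcal V\ge\xi^4/I_B$. Let $B\to\infty$ and then $\varepsilon\to0$, so that $\Sigma_B^{-1}\to\Sigma^{-1}$.
\end{proof}

\subsection*{Type $(\mathrm M_d)$}
Raising $X$, $L$ and $u$ to the power $\alpha$, we may assume that $\alpha=1$ and $\alpha_c=1/p$. Let
\[
\mu(x)=1\quad(x>0),\qquad \mu(x)=e^{x/p}\sum_{i=0}^{d-1}\frac{(-x/p)^i}{i!}\quad(x\le0).
\]
For $x<0$ we have $\mu'(x)=p^{-1}e^{x/p}(-x/p)^{d-1}/(d-1)!$. So $\mu$ is $d-1$ times continuously differentiable, and Rodrigues' formula gives $\mu^{(d)}(x)=\pm p^{-d}e^{x/p}\ell_{d-1}(-x/p)$ for $x<0$.

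Put $\Lambda(x)=\int_{-\infty}^x\mu$ and $\partial=\mathrm d/\mathrm dx$, and define
\[
R_d(t)=e^{-t-\delta\Lambda(t-s)},\qquad R_{l-1}=-R_l',\quad l=d,\dots,0 .
\]
The ratios satisfy $R_{l-1}/R_d=(1+\delta\mu-\partial)(R_l/R_d)$. By induction, with any $c\in(1/(2p),1/p)$ in the definition of $\rho$,
\[
R_l/R_d=1+\delta\big(\Lambda-(1-\partial)^{d-l}\Lambda\big)+O(\delta^2\rho),\qquad -1\le l\le d .
\]
The bracket is a linear combination of $\mu,\dots,\mu^{(d)}$, so all $R_l$ are positive for large $n$. They vanish at infinity, and $R_0,\dots,R_d$ are continuous. Hence $R_0/R_0(0)$ is a survival function, which we take for $T$. It satisfies $\E_\theta[(T-t)^l\mid T>t]=l!\,R_l/R_0$. Its hazard rate $R_{-1}/R_0$ equals $1+\delta$ beyond $s$, and Lemma \ref{lem:low} applies with $g=(1-\partial)^d\mu$.

By the binomial theorem, for $1\le j\le d$,
\[
\E_\theta[\ell_j(T-t)\mid T>t]=\sum_{l=0}^j\binom jl(-1)^l\frac{R_l}{R_0}=\delta\mu_j+O(\delta^2\rho),\qquad \mu_j=(1-\partial)^{d-j}(-\partial)^{j-1}\mu .
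\]
Since the $\ell_j$ are orthonormal, $\dot m^\top\Sigma^{-1}\dot m=\sum_j\mu_j^2$. Each $\mu_j$ is absolutely continuous, and $\mu_j^2e^{-x/p}$ vanishes at $\pm\infty$. Integration by parts gives
\[
\int\Big((\mu_j-\mu_j')^2+\Big(\frac1p-1\Big)\mu_j^2\Big)e^{-x/p}\dd x=\int(\mu_j')^2e^{-x/p}\dd x .
\]
Now $g=\mu_1-\mu_1'$, $-\mu_j'=\mu_{j+1}-\mu_{j+1}'$ for $j<d$, and $\mu_d'=\pm\mu^{(d)}$. Applying the last identity for $j=1,\dots,d$ in turn, we obtain
\[
I=\int(\mu^{(d)})^2e^{-x/p}\dd x=p^{-2d}\int_0^\infty e^{-y/p}\ell_{d-1}(y/p)^2\dd y=p^{1-2d}.
\]
Undoing the scaling gives $\mathcal V\ge p^{2d-1}\xi^2$.

For estimators based on the exceedances, take $V=\varphi(Y)$ and $h_\theta=\alpha+\delta1\{t>s\}$. The law of $K$ does not depend on $\theta$, and $K/k_0\to1$ in probability. Given $K$, the observations are a function of $K$ independent pairs of independent exponentials with rates $\alpha+\delta$ and $\alpha_2$. That experiment is locally asymptotically normal with information $\alpha^{-2}$, and Step 3 gives the bound $\xi^2$. This completes the proof of Theorem \ref{thm:M}. \qed

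\subsection*{Type $(\mathrm P_q)$}
Let $\mu(x)=\min\{1,e^{bx}\}$ and $g=\mu-\mu'/a$, and define
\begin{equation}\label{path}
m_\theta=\frac1a-\frac{\delta\mu}{a^2},\qquad h_\theta=q+\frac{1+m_\theta'}{m_\theta}=\alpha+\frac{\delta g}{1-\delta\mu/a}.
\end{equation}
The corresponding survival function satisfies $(e^{qt}Sm_\theta)'=-e^{qt}S$, so $m_\theta$ is indeed its conditional mean function. Since $b>\alpha_c/2$, Lemma \ref{lem:low} applies with $\dot m=-\mu/a^2$ and $\Sigma^{-1}=a^2(\alpha-2q)_+/\alpha$. It gives
\[
I=\frac1{\alpha a^2}\left(\frac{a^2+\alpha_2(\alpha-2q)_+}{\alpha_c}+\frac{(b-a)^2+\alpha_2(\alpha-2q)_+}{2b-\alpha_c}\right).
\]
If $q<\alpha/2$, then $b=a+\alpha_2$ and the second fraction equals $\alpha_2$. If $q\ge\alpha/2$, then $a+b=\alpha_c$ and it equals $b-a$. In both cases $I=b^2/(\alpha\alpha_ca^2)$, so $\mathcal V\ge(\xi^2/p)(a/b)^2$. This settles the first case of Theorem \ref{thm:P}.

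Now let $\alpha_2a<\nu(2q-\alpha)$, which forces $q>\alpha/2$. Use \eqref{path} with $\mu(x)=\min\{1,e^{ax}\}$, so that $g=1\{x>0\}$. We repeat the proof of Lemma \ref{lem:low} with $\varepsilon$ fixed and with a cut-off that depends on the paid amount,
\[
B=B(t)=(s-t)_++\frac1a\log\frac{\sqrt{k_0}}{\log n}.
\]
Uniformly in $t$ we have $B\to\infty$, $B=O(\log n)$ and $\Sigma_B\asymp e^{(2q-\alpha)B}$. For $y\le B$ it follows that $\omega(y)/\omega_{\theta,t}(y)=1+O(\delta\log n)$ and
\[
|\Delta(t)\Sigma_B^{-1}\phi(y)|\le C|\delta|e^{-a(s-t)_+}e^{aB}=O(1/\log n).
\]
So \eqref{reveal} again defines a calibrated expert, and the $\zeta_i$ are uniformly $o(1)$. The contribution of the reports to \eqref{iso} is at most
\[
C\theta^2\Big(\frac{\log n}{\sqrt{k_0}}\Big)^{(2q-\alpha)/a}\Big(1+\int_0^se^{\alpha_2y}\dd y\Big)\le u^{\alpha_2-\nu(2q-\alpha)/a+o(1)}\to0 .
\]
Steps 2 and 3 thus hold with information $1/(\alpha\alpha_c)$, and $\mathcal V\ge\xi^4\alpha\alpha_c=\xi^2/p$. This completes the proof of Theorem \ref{thm:P}. \qed

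\begin{proof}[Proof of Corollary \ref{cor}]
Take $u=n^{1/(\alpha_c+2\nu)}$, so that $\delta=\theta e^{-\nu s}$. Use the laws $P_\theta$ constructed above with a fixed cut-off, choosing $\varepsilon$ and $B$ such that $\int\kappa_B\omega\ge1-\varepsilon_0$. We have $|h_\theta(t)-\alpha_{P_\theta}|\le C|\theta|e^{-\nu s}1\{t\le s\}$. Hence $P_0,P_\theta\in\mathcal Q_n$ for small $\theta>0$ and large $n$. By Step 2, for small $\theta$ the total variation distance between the two laws of the data has a limit below $1/2$. The two extreme value indices differ by $(1+o(1))\xi^2\theta n^{-\nu/(\alpha_c+2\nu)}$. The two-point bound gives the claim with $c=\xi^2\theta/3$.
\end{proof}

\end{document}
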